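# The price of event-determinism in event-recording automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grinchtein, Jonsson and Leucker learn timed systems either as deterministic event-recording automata (DERAs) or as event-deterministic ones (EDERAs). We determine how many locations the second format costs, for languages that admit both. Consider DERAs with $n$ locations, $k\ge2$ actions and constants at most $K\ge1$, and let $B=\binom{K+k}{k-1}$. Among the languages that also have an EDERA with constants at most $K$, the worst-case size of a smallest EDERA is $\Theta(n^B)$ for fixed $k$ and $K$. It is $n^{\Theta(B)}$, uniformly in $k$ and $K$, for $n\ge Ck^4$, where $C$ is an absolute constant. In particular, the gap between these two deterministic models is doubly exponential. If any equivalent EDERA is admitted, its constants may have to be exponential in $k$, but the cost is still $n^{\Theta(K^{k-1})}$ for fixed $k$ and $n\ge Ck^4$. Deciding whether such an EDERA exists is PSPACE-complete for constants in binary. Already over two actions, the zone-based canonical form of a language can be exponentially larger than its region-based one.

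*Keywords:* Model learning, Timed systems, State complexity

## 1. Introduction

A learning algorithm builds a model of a system from experiments. Its cost is at least the size of that model, so the choice of representation limits what it can achieve. For untimed systems, Angluin's algorithm [3] uses the minimal deterministic automaton. For timed systems several representations compete, and their sizes may be far apart.

Grinchtein, Jonsson and Leucker [9] study this choice for event-recording automata [2]. Their algorithm $TL^*_s$ learns any DERA in a canonical form based on regions, called *simple*. Their algorithms $TL^*_{sg}$ and $TL^*_{nsg}$ learn EDERAs, in which timing decides whether an action is allowed but never which location it leads to. The first of these uses a canonical form based on zones, called *sharply guarded*, and the second merges locations to reach a smallest EDERA. Event-determinism is introduced there to make learning easier. In this paper we ask what it costs.

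The conclusion of [9] warns of a doubly exponential gap between the sharply guarded form and a minimal DERA. No example is given, and the upper bound proved there starts from an EDERA. For that input the gap is only singly exponential, since the construction pairs locations with approximated zones, of which there are $(K+1)^{O(k^2)}$ by the usual count of difference bounds. One might therefore hope to remove the second exponential for DERAs too, if necessary by merging locations. We show that this is impossible.

Let $ed(L)$ be the least number of locations of an EDERA for $L$, whatever its constants. Consider the languages over $k$ actions that have a DERA with at most $n$ locations and constants at most $K$. Let $E^*(n,k,K)$ be the largest $ed(L)$ among those that have an EDERA. Let $E(n,k,K)$ be the largest $ed(L)$ among those that have an EDERA with constants at most $K$. The latter is the setting in which the three algorithms are run with the same bound $K$. Throughout, $k\ge2$, $K\ge1$ and

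$$B=\binom{K+k}{k-1}.$$

We prove the following, where $C$ is an absolute constant.

- For fixed $k$ and $K$, we have $E(n,k,K)=\Theta(n^B)$ (Theorems 1 and 2).
- For $n\ge Ck^4$, we have $E(n,k,K)=n^{\Theta(B)}$ with absolute implied constants (Theorem 3 and Corollary 8). With $K=k$, a DERA with $O(k^3)$ locations and transitions can require an EDERA with $2^{\Omega(4^k/\sqrt k)}$ locations.
- If a language has both canonical forms for the bound $K$, and the simple one has $N$ locations, then the sharply guarded one has at most $2^N$. Over two actions, every EDERA may need $2^{\Omega(N)}$ locations. On these languages $TL^*_s$ is polynomial in $K$ and the counterexample length, while $TL^*_{sg}$ and $TL^*_{nsg}$ are exponential in $K$ (Theorem 1 and Corollary 9).
- For fixed $k$ and $n\ge Ck^4$, we have $E^*(n,k,K)=n^{\Theta(K^{k-1})}$, although the constants may have to grow (Theorem 4).
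- Deciding whether a DERA with binary constants has an equivalent EDERA is PSPACE-complete (Theorem 5).

*Related work.* The closest work is [9], which supplies both canonical forms. Majumdar, Mukherjee and Raskin [13] note that the simple form can be exponentially larger than a minimal DERA, and learn DERAs without constructing it. Waga [15] learns general deterministic timed automata. We know of no earlier lower bound for the translation of DERAs into EDERAs.

Large succinctness gaps are familiar elsewhere. Brenguier, Göller and Sankur [4] compare timed automata with other descriptions of finite systems. Kinoshita and Waga [12] obtain a doubly exponential gap between alternating and deterministic real-time automata. Determinizing a region graph [1] after forgetting time also involves two exponentials. Our problem differs in that both automata are deterministic and must accept the same *timed* language. After every sequence of actions, everything the DERA has remembered about timing must be expressible by one guard per action. Membership in deterministic subclasses has been studied for general timed automata [6,8], where it is undecidable without further restrictions.

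Several of our tools are borrowed. Rounding to integer times is digitization [11]. Cycles of coprime lengths are standard for unary automata [5]. Preserving clock differences by periodic resets, and using them as counters, goes back to hardness proofs for timed automata [1,7,10].

*Structure of the paper.* Section 2 fixes notation, and Section 3 describes the languages of EDERAs. Section 4 determines the exact degree, and Section 5 gives the doubly exponential example. Section 6 removes the common bound on constants. Section 7 concludes.

## 2. Preliminaries

Let $\Sigma=\{c_1,\dots,c_k\}$, and let $x_j$ be the clock of $c_j$. A *timed word over* $w=a_1\dots a_m\in\Sigma^*$ is given by a *timing* $t$ with $0=t_0\le t_1\le\dots\le t_m$. The differences $t_i-t_{i-1}$ are its *delays*. The word is *integer* if all $t_i$ are integers. A *continuation* is a sequence of actions with delays, to be appended to a timed word.

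A *valuation* is a vector $\gamma\in(\mathbb R^{\ge0})^k$, where $\gamma_j$ is the value of $x_j$. The valuation *at position* $i$ gives $x_j$ the value $t_i-t_\ell$, where $\ell<i$ is the last earlier position carrying $c_j$, or $0$ if there is none. The *last valuation* is the one at position $m$. The *exit valuation* $\nu(t)$ results from it by resetting the clock of $a_m$. The exit valuation of the empty word is $0$.

A *guard* is a conjunction of bounds $x\sim c$ with $c\in\mathbb N$ and ${\sim}\in\{<,\le,\ge,>\}$. It is *non-strict* if it uses only $\le$ and $\ge$, and *$K$-bounded* if its constants are at most $K$. We regard *false* as having both properties. A *simple* guard confines every clock to one of $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$.

For a set $V$ of valuations, $box_K(V)$ is the strongest non-strict $K$-bounded guard that holds throughout $V$. For nonempty $V$, it bounds $x$ below by $\min(K,\lfloor\inf_V x\rfloor)$. It bounds $x$ above by $\lceil\sup_Vx\rceil$ if this is at most $K$, and not at all otherwise.

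A DERA has finitely many locations, one initial and some accepting, and finitely many transitions labelled by an action and a guard. Transitions with the same source and action have disjoint guards. A timed word *follows* a path if it has the same actions and its valuation at each position satisfies the corresponding guard. It is accepted if it follows a path from the initial location to an accepting one. An EDERA is a DERA in which all guards are non-strict, all locations accept, and each location has at most one transition per action. An automaton is $K$-bounded if its guards are.

We recall the canonical forms, considering only paths from the initial location.

- A $K$-bounded EDERA is *sharply guarded* if every nonempty path is followed by some timed word, and its last guard is $box_K$ of the last valuations of these words. This is [9, Definition 7], restated using [9, Lemmas 3, 8 and 10].
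- A $K$-bounded DERA is *simple* if its guards are simple and every accepting path is followed by some timed word [9, Definition 16 and Lemma 17].

A *zone* is a set of valuations defined by non-strict integer bounds on clocks and their differences. We use three standard facts; see [11,14] and [9, Proposition 1].

**(F1)** A set of timings defined by non-strict integer bounds on differences $t_i-t_j$ is a polyhedron with integer vertices, closed under rounding all timestamps down. Its last valuations form a zone, as do its exit valuations. Every integer valuation in these zones comes from an integer timing.

**(F2)** Zones are closed under coordinatewise minimum, maximum, floor and ceiling. A finite infimum or supremum of a clock on a nonempty zone is attained at an integer valuation.

**(F3)** The *$K$-truncation* of an integer valuation replaces all entries above $K$ by $K+1$. No $K$-bounded guard distinguishes a valuation from its truncation. The truncation after a reset or a given integer delay depends only on the truncation before it.

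## 3. Rectangular languages

We first separate event-determinism from the requirement of having finitely many locations.

**Definition 1.** A timed language $L$ is *$K$-rectangular* if there are non-strict $K$-bounded guards $g(w)$, for $w\in\Sigma^+$, with the following property. A timed word over $a_1\dots a_m$ is in $L$ iff, for every $i$, its valuation at position $i$ satisfies $g(a_1\dots a_i)$. We then say that these guards *define* $L$. □

The language of a $K$-bounded EDERA is $K$-rectangular. For any language $L$, let $T(w)$ be the set of timings of words in $L$ over $w$, and call $w$ *feasible* if $T(w)\neq\emptyset$. Let $V(w)$ and $Z(w)$ be the corresponding sets of last and exit valuations, and put $h_K(w)=box_K(V(w))$. If $L$ is rectangular, (F1) applies to $T(w)$.

For feasible words, write $w\approx w'$ if $h_K(wv)=h_K(w'v)$ for all $v\in\Sigma^+$. Let $sg_K(L)$ be the number of classes.

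**Lemma 2.** *If $L$ is $K$-rectangular, the guards $h_K$ define $L$. If moreover $sg_K(L)$ is finite, it is the number of locations of the minimal sharply guarded $K$-bounded EDERA for $L$.*

**Proof.** Since $L$ is prefix-closed, its words satisfy the guards $h_K$ at all positions. Conversely, $h_K(w)$ implies $g(w)$.

Take the classes as locations, with a transition from $[w]$ to $[wa]$ labelled $(a,h_K(wa))$ whenever $wa$ is feasible. This is well defined, sharply guarded, and accepts $L$. In any sharply guarded EDERA for $L$, the path over a nonempty word $w$ exists iff $w$ is feasible, and then ends with $h_K(w)$. Hence words that reach the same location are equivalent. □

Our upper bounds identify the class of $w$ from a limited set of its exit valuations. A set $X$ of integer valuations in $Z(w)$ *suffices for* $w$ if the following holds for all $v\in\Sigma^+$: the guard $h_K(wv)$ equals $box_K$ of the last valuations of those integer words in $L$ over $wv$ whose exit valuation after $w$ lies in $X$. By (F1) and (F2), the set of all integer valuations in $Z(w)$ suffices when $L$ is rectangular.

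Let $D$ be a DERA for $L$, and let $X$ suffice for $w$. For each $K$-truncation $p$ of a member of $X$, choose an integer word in $L$ over $w$ whose exit valuation has truncation $p$. Let $\pi(p)$ be the location that $D$ reaches on it. We call the partial function $\pi$ a *profile* of $w$.

**Lemma 3.** *Let $L$ be $K$-rectangular and accepted by a $K$-bounded DERA $D$. If $w$ and $w'$ have a common profile, then $w\approx w'$.*

**Proof.** Take an integer word in $L$ over $w$ with truncated exit valuation $p$, and an integer continuation over $v$. By rectangularity and (F3), whether their concatenation is in $L$ depends only on $w$, $p$ and the continuation. If $\pi(p)$ is defined, we can therefore decide this by running $D$ from location $\pi(p)$ and valuation $p$. That run also gives the truncated last valuation. Thus $h_K(wv)$ is determined by $\pi$ and $v$. □

Our lower bounds use only the fact that the location of an EDERA depends on the actions alone.

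**Lemma 4.** *Suppose that two timed words in $L$, over $u$ and $u'$, have the same exit valuation, and that some continuation keeps exactly one of them in $L$. Then every EDERA for $L$ reaches different locations on $u$ and $u'$.*

**Proof.** Otherwise both runs would continue from the same location and valuation. □

## 4. The exact degree

Put

$$\Delta=\{\gamma: 0=\gamma_1\le\gamma_2\le\dots\le\gamma_k\},\qquad P=\Delta\cap\{0,\dots,K+1\}^k .$$

A member of $P$ is a nondecreasing sequence of $k-1$ numbers chosen from $K+2$ values, so $|P|=B$.

### 4.1. The upper bound

**Theorem 1.** *Let $L$ be $K$-rectangular and accepted by a $K$-bounded DERA with $n$ locations. Then $L$ has a $K$-bounded EDERA, and*

$$ed(L)\le sg_K(L)\le k!\,(n+1)^B .$$

*If the DERA is simple, then also $sg_K(L)\le2^n$.*

**Proof.** For feasible $w$, order the clocks by the last occurrences of their actions, most recent first, with absent actions at the end. In this order $Z(w)\subseteq\Delta$. A profile of $w$ is therefore given by one of $k!$ orders and a partial function from $P$ to the locations. Lemmas 2 and 3 give the first claim.

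For a simple DERA, let $S(w)$ be the set of locations reached by paths over $w$. The last guards of accepting paths over $wv$ are exactly the simple guards that meet $V(wv)$. They determine $h_K(wv)$, and they depend only on $S(w)$ and $v$. Hence $S(w)$ determines the class of $w$. □

### 4.2. The lower bound

We show that each point of $P$ can carry its own counter. Our examples begin with the *preamble* $c_kc_{k-1}\dots c_1$, without timing constraints. Its exit valuations form exactly $\Delta$.

A point with an entry $K+1$ cannot be isolated by a non-strict $K$-bounded guard, so we isolate it by the difference of two guards. For $p\in\{0,\dots,K+1\}^k$ with $p_1=0$, define

$$G(p)=\bigwedge_{p_j\le K}x_j=p_j\ \wedge\bigwedge_{p_j=K+1}x_j\ge K .$$

Let $G^\circ(p)$ be the simple guard obtained by writing $x_j>K$ in the second conjunction. Let $G^-(p)$ be $G(p)\wedge x_j\le K$ for the least $j$ with $p_j=K+1$, and *false* if there is no such $j$. The guards $G^\circ(p)$ are pairwise disjoint, and $p$ satisfies $G^\circ(p)$.

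**Lemma 5.** *On $\Delta$, the guard $G(p)$ is the disjoint union of $G^-(p)$ and $G^\circ(p)$.*

**Proof.** This is clear if no entry of $p$ is $K+1$. Otherwise let $j$ index the first such entry, and let $\gamma\in\Delta$ satisfy $G(p)$. If $\gamma_j=K$, then $G^-(p)$ holds and $G^\circ(p)$ fails. If $\gamma_j>K$, then all later entries exceed $K$, so the reverse is true. □

**Theorem 2.** *For fixed $k\ge2$ and $K\ge1$, we have $E(n,k,K)=\Theta(n^B)$ as $n\to\infty$.*

**Proof.** Theorem 1 gives the upper bound. Enumerate $P$ as $p^0,\dots,p^{B-1}$. For $s\ge1$ put $q_i=1+(i+1)sB!$. Each $q_i$ is coprime to $sB!$, and hence to $B$. A prime dividing $q_i$ and $q_{i'}$ with $i\ne i'$ would divide $(i-i')sB!$, and hence $sB!$. So the $q_i$ are pairwise coprime.

Let $L$ consist of the prefixes of the following timed words. After the preamble, $c_1$ occurs $j\ge0$ further times with delay zero. Then $c_2$ occurs under the guard

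$$g_j=\begin{cases}G(p^i)&\text{if } q_i\mid j,\\ G^-(p^i)&\text{otherwise,}\end{cases}\qquad\text{where } i=j\bmod B .$$

This language is $K$-rectangular by definition.

A DERA for $L$ stores $j\bmod B$ and one counter $e$, initially zero. Each further $c_1$ sees the exit valuation $\gamma$ of the preamble, and its transition is split by simple guards. If $\gamma$ satisfies some $G^\circ(p^{i'})$, the counter is incremented modulo $q_{i'}$; otherwise it is unchanged. When $j\bmod B=i$, the action $c_2$ has guard $G(p^i)$ if $e=0$, and $G^-(p^i)$ otherwise.

If $\gamma$ satisfies $G^\circ(p^i)$, then $e=j\bmod q_i$, so this guard is $g_j$. If not, the two candidate guards agree on $\gamma$ by Lemma 5. Thus the DERA, with all locations accepting, accepts $L$. It has $k+1+Bq_{B-1}=O(s)$ locations. By Theorem 1, $L$ also has a $K$-bounded EDERA.

Let $j\ne j'$ be multiples of $B$ below $B\prod_i q_i$. They differ modulo some $q_i$. Choose $d\ge0$ with $d\equiv i\pmod B$ and $d\equiv-j\pmod{q_i}$. Then $p^i$ satisfies $g_{j+d}$ but not $g_{j'+d}$. Apply Lemma 4 with exit valuation $p^i$ and the continuation $c_1^dc_2$ with zero delays. It gives $ed(L)\ge\prod_iq_i\ge s^B$. □

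## 5. A doubly exponential lower bound

The DERAs of Theorem 2 have more than $B$ locations. We now let a much smaller DERA address a constant fraction of $P$. Each run keeps one point in its clocks and one counter in its location. The actions spell out a program that selects points, increments their counters, and finally reads one counter. An EDERA has to remember all the counters at once.

**Theorem 3.** *For all $k\ge2$, $K\ge1$ and $r\ge2$ there is a $K$-bounded DERA with $O(k^3r)$ locations, each with at most two outgoing transitions, whose language $L$ has a $K$-bounded EDERA and satisfies $ed(L)\ge r^{B/6}$. The implied constant is absolute.*

### 5.1. The automaton

Put $\delta=\lceil K/k\rceil$, $\eta=(0,1,\dots,1)$ and $\sigma=(c_1,x_1=0)$. We define a sequence $\rho$ of guarded actions, a set of *marks*, and a set $P_0\subseteq P$.

- In the *moving case* $K\ge k$, let
$$\rho_s=(c_k,x_k=K)\cdots(c_2,x_2=K)(c_1,x_1=s),\qquad \rho=\rho_K .$$
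The marks are the multiples of $\delta$ in $[0,K]$, and $P_0=\{p\in P:p_k\le K-\delta+1\}$.
- In the *resting case* $K<k$, let $\rho=(c_2,x_2=0)$. The marks are $0,\dots,K+1$, and $P_0=\{p\in P:p_2=0\}$.

There are at most $k+1$ marks in either case. From an exit valuation $\gamma\in\Delta$, the following sequences have forced delays and lead back into $\Delta$.

| Sequence | Possible iff | New exit valuation |
|---|---|---|
| $\sigma$ | always | $\gamma$ |
| $\rho$ (resting) | $\gamma_2=0$ | $\gamma$ |
| $\rho$ (moving) | $\gamma_k\le K$ | $\gamma$ |
| $(c_1,x_1=1)$ | always | $\gamma+\eta$ |
| $\rho_{K-1}$ | $\gamma_k\le K$ and $\gamma_2\ge1$ | $\gamma-\eta$ |

Indeed, in $\rho_s$ the action $c_j$ with $j\ge2$ occurs $K-\gamma_j$ time units after the start, and $c_1$ occurs $s$ time units after the start.

The automaton reads the preamble and then a sequence of *instructions*. All its locations accept. Between instructions it stores a pointer $j\in\{2,\dots,k+1\}$, a flag $f\in\{0,1,2\}$ and a counter $e$ modulo $r$. Initially $(j,f,e)=(2,2,0)$.

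We number the instructions from zero. Instruction number $i$ consists of the *header* $\sigma^i\rho$ followed by a *body*. The sequences $\sigma$ and $\rho$ begin with different actions, so the headers form a tree in which the actions alone identify the instruction. The instructions are as follows.

- $\mathsf{test}_\mu$, for each mark $\mu$, is available when $j\le k$. Its body is $\sigma\sigma$, with each $\sigma$ split into two transitions so as to find out whether $x_j$ is below, equal to or above $\min(\mu,K)$. For $\mu\le K$, the *score* is $2$ if $x_j=\mu$ and $0$ otherwise. For $\mu=K+1$, it is $0$, $1$ or $2$ according as $x_j<K$, $x_j=K$ or $x_j>K$. The flag becomes the minimum of $f$ and the score, and $j$ increases by one.
- $\mathsf{up}$ and $\mathsf{down}$ exist in the moving case only. Their bodies are $(c_1,x_1=1)$ and $\rho_{K-1}$. They leave $(j,f,e)$ unchanged.
- $\mathsf{inc}$ is available when $j=k+1$ and has an empty body. It increments $e$ if $f=2$. In all cases it then sets $(j,f)=(2,2)$.
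- $\mathsf{read}$ is available when $j=k+1$. Its body $\sigma$ is present only if $f=1$, or if $f=2$ and $e=0$. The body leads to a location without outgoing transitions.

For each of the $3kr$ triples there are $O(k)$ instructions, each using $O(k)$ locations. This gives the stated size. Let $L$ be the accepted language.

### 5.2. Correctness

**Lemma 6.** *The language $L$ is $K$-rectangular.*

**Proof.** The actions determine the instructions and the pointer. Except in the body of $\mathsf{read}$, they also determine the condition under which the next action is allowed. That condition is *true* in the preamble, and otherwise *false* or one of the non-strict guards displayed above. Splitting $\sigma$ in a test does not change it.

It remains to fix an untimed word ending with the header of $\mathsf{read}$, and to find one guard for the body that is correct for all runs over this word.

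In the moving case $f=1$ never occurs. The valuation at each test differs from the current valuation by a multiple of $\eta$ determined by the untimed word. Hence there is an integer vector $p$, determined by that word, such that a run has $f=2$ iff its current valuation is $p$. If no run has $f=2$, the guard *false* is correct. Otherwise $p_k\le K$, because $\rho$ has just been performed. All runs with current valuation $p$ had equal valuations at every earlier test, so they have the same counter $e$. The correct guard is $G(p)$ if $e=0$, and *false* otherwise.

In the resting case the valuation $\gamma\in\Delta$ never changes after the preamble. Let $p_1=0$, and let $p_2,\dots,p_k$ be the marks of the last $k-1$ tests. Then $f\ge1$ iff $\gamma$ satisfies $G(p)$, and $f=2$ iff it satisfies $G^\circ(p)$. By Lemma 5, $f=1$ iff it satisfies $G^-(p)$. Since $G^\circ(p)$ is simple, all runs with $f=2$ had equal scores at every earlier test, so they have the same $e$. The correct guard is $G(p)$ if such runs exist and have $e=0$, and $G^-(p)$ otherwise. □

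**Lemma 7.** *Every EDERA for $L$ has at least $r^{|P_0|}$ locations.*

**Proof.** For $p\in P_0$ we define a program $\mathsf{sel}(p)$. In the resting case it is $\mathsf{test}_{p_2}\cdots\mathsf{test}_{p_k}$. In the moving case it performs

$$\mathsf{up}^{d_j}\ \mathsf{test}_{p_j+d_j}\ \mathsf{down}^{d_j}\qquad\text{for } j=2,\dots,k,$$

where $0\le d_j<\delta$ makes $p_j+d_j$ a multiple of $\delta$. This multiple is at most $K$, so it is a mark.

By the table, $\mathsf{sel}(p)$ can be performed from every valuation $p'\in P_0$ and returns to $p'$. In the moving case this is because the last coordinate stays at most $p'_k+\delta-1\le K$, and each $\mathsf{down}$ undoes an $\mathsf{up}$. Started with $(j,f)=(2,2)$, the program ends with $f=2$ iff $p'=p$.

For a function $\varphi:P_0\to\{0,\dots,r-1\}$, let $u_\varphi$ consist of the preamble followed by $(\mathsf{sel}(p)\,\mathsf{inc})^{\varphi(p)}$ for each $p\in P_0$. A run over $u_\varphi$ that leaves the preamble with valuation $p\in P_0$ ends with valuation $p$ and counter $\varphi(p)$. If $\varphi(p)\ne\varphi'(p)$, then the continuation

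$$(\mathsf{sel}(p)\,\mathsf{inc})^{r-\varphi(p)}\ \mathsf{sel}(p)\ \mathsf{read},$$

with the delays forced by $p$, is accepted after $u_\varphi$ and rejected after $u_{\varphi'}$. By Lemma 4, the words $u_\varphi$ reach pairwise different locations. □

**Proof of Theorem 3.** Lemma 6 and Theorem 1 give a $K$-bounded EDERA. By Lemma 7, it remains to show $|P_0|\ge B/6$. In the resting case,

$$|P_0|=\binom{K+k-1}{k-2}=\frac{k-1}{K+k}\,B\ge\frac B3 .$$

In the moving case $\delta-1<K/k$, so

$$|P_0|=\binom{K+k-1}{k-1}\prod_{i=1}^{k-1}\Bigl(1-\frac{\delta-1}{K+i}\Bigr)\ge\frac{K+1}{K+k}\,B\,\Bigl(1-\frac1k\Bigr)^{k-1}\ge\frac B2\cdot\frac13 .\qquad\square$$

### 5.3. Complexity

**Corollary 8.** *There is an absolute constant $C$ such that $n^{B/24}\le E(n,k,K)\le n^{3B}$ for all $k\ge2$, $K\ge1$ and $n\ge Ck^4$.*

**Proof.** For large $C$, the DERA of Theorem 3 with $r=\lceil n^{1/4}\rceil$ has at most $n$ locations. The upper bound follows from Theorem 1, since $k!\le n^k\le n^B$ and $n+1\le n^2$. □

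Taking $K=k$ and $r=2$ in Theorem 3 gives the bound $2^{\Omega(4^k/\sqrt k)}$ of the introduction. That gap is doubly exponential in $k$, with constants small enough to be written in unary. Taking $k=2$ separates the canonical forms.

**Corollary 9.** *For every $K\ge2$ there is a language over two actions that has a $K$-bounded EDERA, a $K$-bounded DERA with $O(1)$ locations and transitions, and a simple DERA with $O(K)$ locations, but no EDERA with fewer than $2^{K/2}$ locations.*

**Proof.** Take $k=r=2$ above. Then $|P_0|=\lfloor K/2\rfloor+2$, and Lemma 7 applies.

An exit valuation has one clock equal to zero, so it satisfies one of at most $4K+4$ simple guards, each of which describes a region [1]. Pair the locations of the DERA with these regions. Split every transition into simple guards, keeping those that can be reached by waiting from the source region. The guard and the action determine the target region. All valuations in a region can reach the same simple guards, so every path is followed by a timed word. This is an equivalent simple DERA with $O(K)$ locations. □

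Thus the bound $2^n$ of Theorem 1 is tight up to a constant factor in the exponent.

For a simple DERA with $N$ locations, the bound of [9, Section 6.2] for $TL^*_s$ is $O(k^2N^2mK)$ membership queries, where $m$ is the length of the longest counterexample. On the languages of Corollary 9 this is $O(mK^3)$. The algorithms $TL^*_{sg}$ and $TL^*_{nsg}$ need at least one table row per location of their output, so their tables reach at least $2^{K/2}$ rows whatever counterexamples they receive. The lower bound on output size applies to every learner that returns an EDERA.

## 6. Unrestricted constants

So far the language was assumed to have an EDERA with the same bound $K$ as the DERA. The next example shows that this is a real assumption.

**Example 10.** Let $k\ge3$, let $q_2,\dots,q_k$ be the first $k-1$ primes, and let $q\ge k!$ be their product. A word starts with $c_1$. After an arbitrary delay $\tau$, the actions $c_2,\dots,c_k$ occur simultaneously. From then on, $c_j$ recurs every $q_j$ time units, simultaneous actions being ordered by index. This stops when $x_j=q_j$ first holds for all $j\ge2$, which happens after $q$ time units. At that moment only $c_1$ is allowed, and only if $\tau=0$. Take all prefixes of these words.

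A DERA with $O(k)$ locations and constants at most $q_k=O(k\log k)$ accepts this language. It remembers whether $\tau=0$, and its guards on $x_2,\dots,x_k$ determine which action is due. An EDERA consisting of one long path also accepts it, using $x_1\le q$ in its last guard. Every EDERA needs this bound, since its last guard must admit $(q+\tau,q_2,\dots,q_k)$ for $\tau=0$ and for no $\tau>0$. □

For the rest of this section, $D$ is a $K$-bounded DERA with $n$ locations and language $L$. Put

$$R=n(K+2)^k,\qquad K'=kKR^2 .$$

On integer words, $D$ behaves as a finite automaton with at most $R$ *configurations*, each consisting of a location and a $K$-truncated valuation.

### 6.1. Bounding the constants

**Lemma 11.** *If some EDERA accepts $L$, then $L$ is $K'$-rectangular.*

**Proof.** Let $L$ be defined by $M$-bounded guards $g$, and suppose that the guards $h_{K'}$ do not define it. Take a shortest word outside $L$ that satisfies them, say over $wa$. Its prefix over $w$ is in $L$. Its last valuation $\beta$ satisfies $h_{K'}(wa)$ and violates $g(wa)$.

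Let $U$ be the zone of last valuations of words over $wa$ whose prefix over $w$ is in $L$. The set $V=V(wa)$ is the nonempty zone cut out of $U$ by $g(wa)$. We use (F2) in two cases.

- Suppose $\beta$ violates a lower bound. Let $\alpha\in V$ be the integer valuation that minimizes every clock, and replace $\beta$ by $\min(\alpha,\lfloor\beta\rfloor)$.
- Otherwise $\beta$ violates an upper bound. Let $\alpha\in V$ be an integer valuation that maximizes each clock whose supremum on $V$ is at most $K'$, and exceeds $K'$ on the other clocks. Replace $\beta$ by $\max(\alpha,\lceil\beta\rceil)$.

Now $\alpha\in V$ and $\beta\in U\setminus V$ are integer. Since the original $\beta$ satisfied $h_{K'}(wa)$, in each coordinate the two are either equal or both at least $K'$. By (F1), they are the last valuations of integer words $y\in L$ and $y'\notin L$ over $wa$, whose prefixes over $w$ are in $L$.

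Rename the actions so that their last occurrences in $w$ are at positions $\ell_1\ge\dots\ge\ell_k$, using $0$ for absent actions. Put $\ell_0=|w|+1$ and $\alpha_0=\beta_0=0$. *Segment* $i$ consists of positions $\ell_i+1,\dots,\ell_{i-1}$, each with its preceding delay. Its durations in $y$ and $y'$ are $\alpha_i-\alpha_{i-1}$ and $\beta_i-\beta_{i-1}$.

Let $j$ be least with $\alpha_j\ne\beta_j$. The segments $1,\dots,j-1$ have equal durations in both words, and $\alpha_j,\beta_j\ge K'$. Hence some segment $i\le j$ lasts at least $K'/k=KR^2$ in both words: if none of the first $j-1$ does, then segment $j$ does.

We lengthen this segment in $y$. If it contains a delay above $K$, we add $M$ to that delay, which changes no truncated valuation. Otherwise it contains at least $R^2$ positive delays. Then $i>1$, so it lies within $w$, where $D$ has runs on both words. Consider the pair of configurations just before each of $R^2$ positive delays of $y$ in the segment, and at the end of the segment. Two of these $R^2+1$ pairs coincide. The factor between them is a loop in both runs and has positive duration in $y$. We insert $M$ further copies of it in both words, each with its own delays.

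Segment $i$ now lasts more than $M$ in $y$, and it has not become shorter in $y'$. Apply the same operation with the roles of the words exchanged.

The resulting words have the same actions. Their longest proper prefixes are in $L$, and exactly one of the two words is in $L$. Their last valuations agree on $x_1,\dots,x_{i-1}$ and exceed $M$ on all other clocks. No $M$-bounded guard separates these valuations, a contradiction. □

### 6.2. Bounding the number of locations

Applying Theorem 1 with $K'$ in place of $K$ would give a bound exponential in a power of $n$. We avoid this by showing that far fewer exit valuations suffice. Assume that some EDERA accepts $L$, and fix a feasible word $w$.

A *reading* is the value of a given clock at a given position, regarded as a linear function of the timing. Two timings of an untimed word lie in the same *cell* if every reading compares in the same way with each of $0,\dots,K$. Here $K$ is the bound of $D$. All delays are readings, so cells are relatively open convex sets.

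Call a union of cells *saturated*. Each $T(u)$ is saturated, because $D$ is $K$-bounded. Every face of $T(u)$ is saturated too, because a relatively open convex subset of a polyhedron lies in every face that it meets.

Call an integer valuation $\gamma\in Z(w)$ *pinned* if the fibre $T_\gamma=\{t\in T(w):\nu(t)=\gamma\}$ is saturated.

Let $x_*$ be the clock of the last action of $w$, or any clock if $w$ is empty. For $1\le i\le|w|$, consider the set of clocks whose action does not occur in $w$ at position $i$ or later. These sets are nested and omit $x_*$. Together with the empty set they form a family $\mathcal A$ of at most $k$ sets. Writing $1_A$ for the indicator vector of $A$, put

$$X(w)=Z(w)\cap\{\gamma+(K'+1)1_A:\ \gamma\text{ pinned},\ A\in\mathcal A\}.$$

**Lemma 12.** *The set $X(w)$ suffices for $w$, with respect to the bound $K'$.*

**Proof.** There is nothing to prove for infeasible $wv$, so let $wv$ be feasible. Write its timings as $(t,d)$, where $t$ is a timing of $w$ and $d$ lists the delays of $v$. Let $Y$ be the image of $T(wv)$ under $(t,d)\mapsto(\nu(t),d)$. This is a nonempty polyhedron in the nonnegative orthant, so it has vertices. By rectangularity, $(t,d)\in T(wv)$ iff $t\in T(w)$ and $(\nu(t),d)\in Y$.

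Let $(\gamma,d)$ be a vertex of $Y$. Its preimage $T_\gamma\times\{d\}$ is a face of $T(wv)$, and hence saturated. By (F1) it contains an integer timing, so $\gamma$ and $d$ are integer.

We claim that $\gamma$ is pinned. Let $t'$ be in the cell of some $t\in T_\gamma$. Then $\nu(t')$ agrees with $\gamma$ wherever $\gamma$ is at most $K$, and exceeds $K$ elsewhere. Hence $(t',d)$ is in the cell of $(t,d)$, and so $t'\in T_\gamma$.

Each coordinate of the last valuation is a linear function on $Y$. Its infimum, and its supremum if finite, are attained at vertices of $Y$. They are therefore attained by integer words whose exit valuation after $w$ is pinned.

Suppose finally that a coordinate is unbounded. It is a sum of delays, so one of these, $t_i-t_{i-1}$, is unbounded on $T(wv)$. Then no constraint defining $T(wv)$ bounds a difference $t_b-t_a$ with $a<i\le b$ from above. This delay can therefore be increased in any member of $T(wv)$. Increase it by $K'+1$ in an integer word obtained from a vertex of $Y$. The coordinate now exceeds $K'$, and the exit valuation after $w$ lies in $X(w)$. □

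The zone $Z(w)$ is defined by $x_*=0$ and integer bounds $x_i-x_j\le d_{ij}$, at most one for each ordered pair. Fix such a description. The *slack* of a bound at $\gamma$ is $d_{ij}-(\gamma_i-\gamma_j)$. We regard each bound as an edge between its two clocks.

**Lemma 13.** *If $\gamma$ is pinned, the bounds with slack at most $K$ at $\gamma$ connect all the clocks.*

**Proof.** Otherwise let $A$ be a component that omits $x_*$. Slacks are integers, so $\gamma+s1_A\in Z(w)$ for all real $s$ with $|s|\le K+1$. Let $\Lambda_s$ be the nonempty fibre of this valuation in $T(w)$. By (F1), $\Lambda_1$ contains an integer timing $t^1$.

There are finitely many equations $\psi=c$ with $\psi$ a reading and $c\in\{0,\dots,K\}$. Since $\Lambda_0=T_\gamma$ is convex, it has a point $t$ satisfying only those equations that hold on all of $\Lambda_0$. An arbitrarily small move from $t$ towards $t^1$ leaves $\Lambda_0$. As $\Lambda_0$ is saturated, the move leaves the cell of $t$. Hence some equation $\psi=c$ holds at $t$, and so on $\Lambda_0$, but fails at $t^1$.

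Let $t^+\in\Lambda_s$ and $t^-\in\Lambda_{s'}$ with $s'<0<s$. The line segment between them meets $\Lambda_0$, which gives

$$\frac{\psi(t^+)-c}{s}=\frac{\psi(t^-)-c}{s'} .$$

Thus $\psi=c+\kappa s$ on every $\Lambda_s$, for a single constant $\kappa$. Evaluating at $t^1$ shows that $\kappa$ is a nonzero integer. At one of $s=\pm(K+1)$ we obtain $\psi\le c-(K+1)<0$, which is impossible for a clock value. □

**Theorem 4.** *If a $K$-bounded DERA with $n$ locations is equivalent to some EDERA, it is equivalent to a sharply guarded $K'$-bounded EDERA with at most*

$$k\,(K'+2)^{k(2k)^{k-1}}\,(n+1)^{(4k^2K)^{k-1}}$$

*locations, where $K'=kKn^2(K+2)^{2k}$. Consequently, $E^*(n,k,K)=n^{\Theta(K^{k-1})}$ for $n\ge Ck^4$, with implied constants depending only on $k$.*

**Proof.** By Lemmas 2, 3, 11 and 12, applied with the bound $K'$, it is enough to count the profiles obtained from the sets $X(w)$.

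By Lemma 13, each pinned valuation has a spanning tree of bounds whose slacks lie in $[0,K]$. There are at most $k^{k-2}2^{k-1}$ spanning trees of bounds. Two pinned valuations with the same tree differ by at most $(k-1)K$ in each coordinate, as one sees by following the tree from $x_*$.

Group the members of $X(w)$ by their tree and their set $A$. There are at most $(2k)^{k-1}$ groups. Within a group, the $K'$-truncations vanish at $x_*$ and differ by at most $(k-1)K$ in each coordinate. Given one of them, there are therefore at most $(2kK)^{k-1}$ candidates for the others.

A profile is thus specified by $x_*$ and, for each group, by one truncated valuation together with a location or "undefined" at each candidate. This leaves at most

$$k\left((K'+2)^k(n+1)^{(2kK)^{k-1}}\right)^{(2k)^{k-1}}$$

possibilities, as claimed. For fixed $k$ this is $(n+1)^{O(K^{k-1})}$. The matching lower bound is Corollary 8, since $E^*\ge E$ and $B=\Theta(K^{k-1})$. □

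### 6.3. Complexity

A smallest equivalent EDERA can be doubly exponentially large, but its existence can be decided without constructing it.

We use the following theorem of Fearnley and Jurdziński [7]. A *bounded one-counter automaton* has an integer counter $z\in[0,b]$, initially zero. Each transition tests $g_1\le z\le g_2$, with $g_1,g_2\in[0,b]$, and adds an integer $p\in[-b,b]$, provided that the result lies in $[0,b]$. With numbers in binary, reachability of a given location with a given counter value is PSPACE-complete.

**Theorem 5.** *Deciding whether a DERA with constants in binary is equivalent to some EDERA is PSPACE-complete. Hardness holds for two actions.*

**Proof.** By Lemma 11 and Theorem 1, the question is whether $L$ is $K'$-rectangular. By Lemma 2, this fails exactly in the following cases:

1. The empty word is not in $L$, or $L$ is not prefix-closed.
2. Some word outside $L$, over $wa$ say, has its prefix over $w$ in $L$ and has a last valuation $\beta$ satisfying $h_{K'}(wa)$.

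The valuation $\beta$ satisfies $h_{K'}(wa)$ iff for every $j$ there are $\alpha,\alpha'\in V(wa)$ such that $\beta_j\ge\min(K',\lfloor\alpha_j\rfloor)$, and either $\alpha'_j>K'$ or $\beta_j\le\lceil\alpha'_j\rceil$. These conditions depend only on regions for the bound $K'$.

Complete $D$ with a rejecting sink. Failure is then witnessed by at most $2k+1$ paths with the same actions in its region graph [1] for the bound $K'$. Since $K'$ has polynomially many bits, these paths can be guessed step by step in polynomial space. Savitch's theorem gives membership in PSPACE.

For hardness, take a bounded one-counter automaton. By adding a transition that tests the target value, we may assume that the target is a location without outgoing transitions. Represent the counter value $z$ by the exit valuation $(0,z)$. Replace the $i$-th transition out of each location by

$$\sigma^i\,(c_2,\ x_2=b\wedge b-g_2\le x_1\le b-g_1)\,(c_1,\ x_1=b+p\wedge x_2\le b),$$

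sharing the prefixes $\sigma^i$. The last two actions occur $b-z$ and $b+p$ time units after the start. So the sequence is possible iff $g_1\le z\le g_2$ and $0\le z+p\le b$, and it leads to $(0,z+p)$. With all locations accepting, the result is an EDERA.

Now add a transition $(c_1,x_1>0)$ from the target to a new accepting location. If the target is unreachable, the language is unchanged. If it is reachable, some $T(w)$ is not topologically closed, so no EDERA accepts the language. □

## 7. Conclusion

We have measured the cost of making the control of a DERA independent of timing, when this is possible. Under a common bound $K$ on constants, and for fixed $k$ and $K$, the worst-case cost is a polynomial in $n$ of degree exactly $\binom{K+k}{k-1}$. For $n\ge Ck^4$, that exponent is correct up to an absolute factor for all $k$ and $K$. Admitting languages that need larger constants changes it by at most a factor depending on $k$.

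The doubly exponential gap mentioned in [9] between a minimal DERA and the learned automaton therefore does occur. It is caused by event-determinism itself, so neither another canonical form of EDERAs nor a better merging procedure can remove it. These are worst-case results, and they say nothing about the typical systems for which zones work well.

Two questions remain open: the exact degree of $E^*(n,k,K)$ in $n$, and the cost when the number of locations stays bounded while the alphabet grows.
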